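# A SHORT PROOF OF THE GENERALIZED LIKELIHOOD RATIO FORMULA FOR A CONDITIONAL EXPECTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an elementary proof of the formula of Zhou, Fu, and Ryzhov (2021), which writes a conditional expectation as a ratio of two ordinary expectations. As in their work, the conditioning variable is a smooth function, without stationary points, of one scalar input whose density is positive, differentiable, and satisfies a decay condition. The proof applies the fundamental theorem of calculus on a half-line and makes one substitution. It uses no smoothing, no integration by parts, and no differentiation under an integral sign. The formula holds whenever both of its sides are defined, with no further integrability or approximation conditions. We also give a sufficient condition for the derivatives that define the conditional expectation to exist, and an example in which the original assumptions, read literally, do not guarantee this.

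## 1 INTRODUCTION

Forecasting and pricing problems often ask for the mean performance of a system given that an observed quantity takes a specified value. If that quantity is continuously distributed, no simulated path will match the value. One remedy is to rewrite the conditional expectation as a ratio of ordinary expectations, which can be estimated from paths already in hand. Fournié et al. (2001) and Daveloose et al. (2019) obtained such ratios by Malliavin calculus and by density methods. Zhou et al. (2021) treated more general monotone conditioning functions with the generalized likelihood ratio (GLR) method of Peng et al. (2018). Their Theorem 2 is the subject of this paper.

Several justifications of GLR-type formulas are available. Zhou et al. (2021) smooth the indicator function, differentiate, integrate by parts, and remove the smoothing by a uniform convergence argument. Peng et al. (2022) simplify the regularity conditions for GLR. Puchhammer and L'Ecuyer (2022) reach closely related density estimators through the likelihood ratio method. Ren and Fu (2024) give a streamlined derivation from the Leibniz integral rule and the divergence theorem, a viewpoint developed further by Ren et al. (2025). In Malliavin calculus, the analogous density formula is proved with test functions and integration by parts (Nualart 2006, Proposition 2.1.1).

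Our observation is that, in the monotone setting of Zhou et al. (2021), the expectations in the formula can be evaluated directly in one variable. The GLR weight times the input density is an exact derivative, and the indicator restricts its integral to a half-line. The value at the finite endpoint is the usual change-of-variables density of the conditioning variable. Integrating out the other variables then gives the formula.

Section 2 states the problem and the earlier theorem. Section 3 gives the proof and compares it with earlier arguments. Section 4 contains the example, and Section 5 concludes.

## 2 THE CONDITIONAL EXPECTATION AND ITS REPRESENTATION

### 2.1 Problem Formulation

Let $X,Y,U,V$ be real random variables, let $g_1,g_2:\mathbb R^2\to\mathbb R$ be Borel functions, and put
$$G=g_1(X,Y),\qquad Z=g_2(U,V),\qquad \chi(z)=\mathbf 1\{z\le 0\}.$$
For a fixed $\alpha\in\mathbb R$, Zhou et al. (2021, Section 2.2) start from the limit of $\mathbb E[G\mid |Z-\alpha|\le\varepsilon]$ as $\varepsilon\downarrow0$ and formulate the conditional expectation as
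$$\mathbb E[G\mid Z=\alpha]=\frac{\frac{d}{d\theta}\mathbb E[G\chi(Z-\theta)]\big|_{\theta=\alpha}}{\frac{d}{d\theta}\mathbb E[\chi(Z-\theta)]\big|_{\theta=\alpha}}. \tag{1}$$

The following conditions are contained in their Assumptions 1(i)–(iii) and 3(ii)–(iii). "Almost every" refers to Lebesgue measure for $x$ and to the law of $V$ for $v$.

**Assumption 1**

(i) $(X,U)$ is independent of $(Y,V)$ and has a density $f$ such that $f(x,\cdot)$ is positive and differentiable on $\mathbb R$ for every $x$.

(ii) For almost every $v$, the function $g_2(\cdot,v)$ is twice continuously differentiable and $\partial_ug_2(\cdot,v)$ has no zero.

(iii) For almost every $(x,v)$, $\;f(x,u)/\partial_ug_2(u,v)\to0$ as $u\to\pm\infty$.

### 2.2 The GLR Representation

Define the GLR weight
$$w(x,u,v)=\frac{\partial_u\ln f(x,u)}{\partial_ug_2(u,v)}-\frac{\partial_u^2g_2(u,v)}{(\partial_ug_2(u,v))^2},\qquad W=w(X,U,V),$$
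with $w=0$ on a Borel null set of $v$ outside which Assumption 1(ii) holds. Let
$$N(\theta)=\mathbb E[G\chi(Z-\theta)W],\qquad D(\theta)=\mathbb E[\chi(Z-\theta)W].$$
Theorem 2 of Zhou et al. (2021) asserts that
$$\mathbb E[G\mid Z=\alpha]=\frac{N(\alpha)}{D(\alpha)} \tag{2}$$
under Assumption 1 and the further conditions below. Here $\mathbb E_{X,U}$ integrates over $(X,U)$ only.

**Assumption 2** For some $\tau>0$, the following hold almost surely.

(i) For some smooth functions $\chi_\varepsilon$ and conjugate exponents $p,q$,
$$\lim_{\varepsilon\to0}\ \sup_{|\theta-\alpha|\le\tau}\big\|(\chi-\chi_\varepsilon)(g_2(\cdot,V)-\theta)\big\|_{L^p(\mathbb R)}=0,$$
and $\mathbb E_{X,U}|GW|^q$ and $\mathbb E_{X,U}|W|^q$ are finite.

(ii) The limit in Assumption 1(iii) also holds after multiplication by $g_1(x,Y)$.

(iii) $\mathbb E_{X,U}\big[(1+|G|)\,|W|\,\mathbf 1\{Z\le\alpha+\tau\}\big]<\infty$.

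Our proof does not use Assumption 2.

## 3 MAIN RESULTS

Our only integrability condition is
$$\mathbb E\big[(1+|G|)\,|W|\,\mathbf 1\{Z\le\beta\}\big]<\infty. \tag{3}$$
For $\beta=\alpha$, it says exactly that the expectations $N(\alpha)$ and $D(\alpha)$ exist and are finite, which (2) presupposes.

We use the fundamental theorem of calculus in its standard Lebesgue form: if $h$ is differentiable at every point of $[s,t]$ and $h'$ is integrable there, then $\int_s^t h'=h(t)-h(s)$ (Rudin 1987, Theorem 7.21). When $h'$ is integrable on an unbounded interval, we may let the endpoints tend to infinity.

### 3.1 A Direct Proof

**Theorem 1** Suppose that Assumption 1 holds and that (3) holds for some $\beta\ge\alpha$. Then $N$ and $D$ are continuous on $(-\infty,\beta]$, and for every bounded Borel set $B\subset(-\infty,\beta]$,
$$\mathbb E[G\mathbf 1\{Z\in B\}]=\int_BN(\theta)\,d\theta,\qquad P(Z\in B)=\int_BD(\theta)\,d\theta. \tag{4}$$
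If $D(\alpha)\ne0$, then (2) holds in both of the following senses.

(a) $\mathbb E[G\mid a\le Z\le b]\to N(\alpha)/D(\alpha)$ as $a,b\to\alpha$ with $a<b\le\beta$.

(b) The ratio (1) equals $N(\alpha)/D(\alpha)$ whenever its two derivatives exist. They do exist if $\beta>\alpha$ and $G\chi(Z-\alpha)$ is integrable.

*Proof.* Fix $(x,v)$ and write $g(u)=g_2(u,v)$ and $h(u)=f(x,u)/g'(u)$. By the quotient rule,
$$h'(u)=w(x,u,v)f(x,u).$$
For almost every $(x,v)$, Assumption 1(ii)–(iii) applies and, by (3) and Tonelli's theorem, $h'$ is integrable over $\{g\le\beta\}$. Take such a pair, and let $\theta\le\beta$.

Since $g'$ has constant sign, $g(u)=\theta$ has at most one root $u_\theta$. If there is a root, the set $\{g\le\theta\}$ is $(-\infty,u_\theta]$ when $g'>0$ and $[u_\theta,\infty)$ when $g'<0$. If there is none, the set is $\emptyset$ or $\mathbb R$. Because $h(\pm\infty)=0$, the fundamental theorem of calculus gives
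$$\int_{\mathbb R}\chi(g(u)-\theta)\,w(x,u,v)f(x,u)\,du=
\begin{cases}f(x,u_\theta)/|g'(u_\theta)|&\text{if the root exists,}\\ 0&\text{otherwise.}\end{cases} \tag{5}$$
Integrate over $\theta\in B$. On the right, the substitution $\theta=g(u)$ cancels $|g'|$, so
$$\int_B\int_{\mathbb R}\chi(g(u)-\theta)\,w(x,u,v)f(x,u)\,du\,d\theta=\int_{\mathbb R}\mathbf 1\{g(u)\in B\}f(x,u)\,du. \tag{6}$$
Multiply (6) by $g_1(x,y)$, or by $1$, and integrate with respect to $dx$ and the law of $(Y,V)$. By independence, the result is (4). Fubini's theorem applies because $B$ is bounded and $\chi(Z-\theta)\le\mathbf 1\{Z\le\beta\}$, so (3) makes the left side, and hence the right side, absolutely convergent.

Taking $B=\{\theta\}$ in (4) gives $P(Z=\theta)=0$. By (3) and dominated convergence, $N$ and $D$ are therefore continuous on $(-\infty,\beta]$. Hence, for $B=[a,b]$ or $(a,b]$,
$$\frac{\mathbb E[G\mathbf 1\{Z\in B\}]}{b-a}\to N(\alpha),\qquad \frac{P(Z\in B)}{b-a}\to D(\alpha)$$
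as $a,b\to\alpha$ with $a<b\le\beta$. Dividing gives (a). These are also the difference quotients of the two functions differentiated in (1), which are finite on $(-\infty,\beta]$ by (4) once they are finite at $\alpha$. So $N(\alpha)$ and $D(\alpha)$ are their left derivatives at $\alpha$, and their two-sided derivatives if $\beta>\alpha$. This gives (b). □

### 3.2 Consequences

Taking $\beta=\alpha$ in Theorem 1(b) proves Theorem 2 of Zhou et al. (2021) without Assumption 2: **under Assumption 1, the two sides of (2) are equal whenever both are defined.**

Their proof also concludes that the derivatives in (1) exist. For this it uses Assumption 2(iii) to move a derivative through the expectation over $(Y,V)$, a step that calls for the bound to be integrable over $(Y,V)$. Read in that way, Assumption 2(iii) is (3) with $\beta=\alpha+\tau$. Theorem 1 then gives the existence of the derivatives, as well as the limit over the symmetric intervals $[\alpha-\varepsilon,\alpha+\varepsilon]$. If the bound is only almost surely finite, these two additional conclusions can be false, as Section 4 shows.

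The formula also agrees with the measure-theoretic definition. By (4), $D$ is a density of $Z$ on $(-\infty,\beta]$. For integrable $G$, the ratio $N/D$ is a version of $\theta\mapsto\mathbb E[G\mid Z=\theta]$ on that half-line, and it is continuous there wherever $D>0$.

We also recover Corollary 3 of Zhou et al. (2021).

**Corollary 2** Suppose that Assumption 1 holds, $\mathbb E[G^2]<\infty$, and $\mathbb E[W^2]<\infty$. At every $\alpha$ with $D(\alpha)\neq0$, the derivatives in (1) exist, and both (1) and $\lim_{\varepsilon\downarrow0}\mathbb E[G\mid|Z-\alpha|\le\varepsilon]$ equal $N(\alpha)/D(\alpha)$.

*Proof.* By the Cauchy–Schwarz inequality, $G$ is integrable and (3) holds for every $\beta$. Apply Theorem 1 with $\beta>\alpha$. □

### 3.3 Comparison with Earlier Proofs

The ingredients of the proof are classical. After division by the marginal density of $X$, the right side of (5) is the conditional density estimator obtained by hiding $U$ (Asmussen 2018; L'Ecuyer et al. 2022). Equating a boundary value with an integral over the enclosed region, as in (5), is the one-dimensional case of the divergence theorem step in the Leibniz approach (Ren and Fu 2024; Ren et al. 2025). Identifying a density by integrating over the level $\theta$ and using Fubini's theorem is taken from the proof of the Malliavin density formula (Nualart 2006).

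The saving comes from evaluating (5) first, with the indicator left intact.

- Compared with Zhou et al. (2021), this removes the smoothing sequence, the integration by parts, the Hölder estimate, the uniform convergence argument, and both interchanges of derivative and integral.
- Compared with Ren and Fu (2024), it removes the differentiation of a transformed density and a moving domain, the reversal of the change of variables, and the smooth approximation. It also handles unbounded support directly, a case for which they outline an additional truncation argument.
- Compared with the Malliavin argument, it removes the test functions, the integration by parts, and the passage from smooth test functions to indicators.

The GLR, Leibniz, and Malliavin frameworks cover multivariate problems that our argument does not. We rely on monotonicity in one scalar input, which is part of the hypothesis of the theorem being proved.

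## 4 AN EXAMPLE

This example satisfies Assumptions 1 and 2 and has a well-defined ratio $N(\alpha)/D(\alpha)$. Yet the denominator of (1) does not exist, and conditioning on symmetric intervals does not converge to the ratio. The requirement $\beta>\alpha$ for the two-sided conclusions of Theorem 1 therefore cannot be replaced by Assumption 2.

Let $X$ and $U$ be independent standard normal variables with density $\phi$. Independently, let $Y=V$ with $P(V=n)=2^{-n-1}$ for $n=0,1,2,\dots$. Take
$$g_1(x,y)=\mathbf 1\{y=0\},\qquad g_2(u,v)=4^{-v}(u+v),\qquad \alpha=0,$$
so that $W=-4^VU$.

Assumptions 1 and 2(ii) are immediate. Since $|G|\le1$ and $\mathbb E_{X,U}[W^2]=16^V<\infty$, Assumption 2(iii) holds, as do the moment conditions in Assumption 2(i) with $p=q=2$. Choose a smooth $\chi_\varepsilon$ with values in $[0,1]$ that agrees with $\chi$ outside $[-\varepsilon,\varepsilon]$. The squared $L^2$ norm in Assumption 2(i) is then at most $2\varepsilon4^V$, which tends to zero.

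On $\{Z\le0\}=\{U\le-V\}$ we have $W\ge0$. Using $\mathbb E[-U\mathbf 1\{U\le-n\}]=\phi(n)$, we find
$$N(0)=\tfrac12\phi(0),\qquad D(0)=\sum_{n\ge0}2^{n-1}\phi(n)<\infty.$$
Thus (3) holds with $\beta=0$, and $N(0)/D(0)>0$. By Theorem 1(a), this ratio is the limit of $\mathbb E[G\mid-\varepsilon\le Z\le0]$.

Now let $\varepsilon_n=(n+1)4^{-n}$. The event $\{|Z|\le\varepsilon_n\}$ contains $\{V=n,\ |U|\le1\}$, so
$$P(|Z|\le\varepsilon_n)\ge2^{-n-2},\qquad \mathbb E[G\mathbf 1\{|Z|\le\varepsilon_n\}]=\tfrac12P(|U|\le\varepsilon_n)\le\varepsilon_n.$$
The first bound gives $P(|Z|\le\varepsilon_n)/(2\varepsilon_n)\to\infty$, so the distribution function of $Z$ has no finite derivative at $0$. Together, the two bounds give
$$\mathbb E[G\mid|Z|\le\varepsilon_n]\le4(n+1)2^{-n}\to0\neq N(0)/D(0).$$

Existence of the right side of (2) must also be presupposed. With $g_2(u,v)=4^{-v}u$ instead, Assumptions 1 and 2 still hold, but $D(0)=\sum_{n\ge0}2^{n-1}\phi(0)=\infty$.

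## 5 CONCLUSION

Under Assumption 1, the GLR formula for a conditional expectation reduces to the one-variable identity (5), followed by a substitution and the theorems of Fubini and dominated convergence. The formula holds whenever both sides are defined. If the weighted integrands remain integrable slightly beyond the conditioning level, the limit over symmetric intervals exists and has the same value. Conditioning functions with stationary points, which Zhou et al. (2021) discuss separately from their main theorem, are not treated here.
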